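# Rewriting Real Conjunctive Queries. When SQL Is No Stronger than Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bag semantics, views can determine a conjunctive query (CQ) for algebraic reasons that give a database system no obvious way to compute the answer. We ask when the answer can be computed from the views in SQL. Our databases are multisets. Our model of SQL has joins, difference, duplicate elimination, aggregation, order, comparisons and the operations $+,-,\times,/,\exp,\ln$. It has neither recursion nor rounding.

For arbitrary CQ views, we show that a CQ has a rewriting without $/,\exp,\ln$ exactly when it has a conjunctive rewriting. Our main theorem concerns the whole language: whenever a rewriting exists, the query can be cut into copies of existential components of the views. Hence SQL collapses to conjunctive rewriting if every view has one existential component. SQL rewritability is NP-complete if every view has one existential component or is boolean.

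For arbitrary CQ views it also follows that bag determinacy witnessed by SQL implies set determinacy. Without such a witness this implication, conjectured by Kwiecień, Marcinkowski and Ostropolski-Nalewaja, is false. The inexpressibility results are unconditional. They come from lower bounds for constant-depth algebraic circuits.

## 1 Introduction

### 1.1 The context

A finite set $V$ of views *determines* a query $q$ if any two databases with the same answers to $V$ have the same answer to $q$. A *rewriting* is a query that computes the second answer from the first.

Under set semantics the two notions are closely tied. If infinite databases are admitted, a CQ is determined by CQ views exactly when it has a first-order rewriting [NSV10], and this is undecidable [GM15]. Negation is sometimes needed in the rewriting, already for path queries [Afr11].

Kwiecień, Marcinkowski and Ostropolski-Nalewaja [KMO22] studied determinacy under bag semantics, and decided it for boolean CQs and for path queries. In the boolean case they recover the answer with products, quotients and roots. For paths they invert linear relations. An SQL engine can do the former. Can it do the latter, and what can it do with views in general?

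To make this precise, we treat a view as a table with a count column.

**Definition 1.** *SQL terms* over $V$ are given by the grammar
$$t::=\ v(\bar x)\mid \pi(\bar x)\mid t+t\mid t\cdot t\mid \operatorname{sgn}t\mid \textstyle\sum_x t\mid 1/t\mid \exp t\mid \ln t .$$
Here $v(\bar x)$, for $v\in V$, is the multiplicity of a tuple in the answer to $v$. The symbol $\pi$ stands for any fixed function from tuples of constants to $\mathbb R$. Sums range over the constants occurring in the answers to the views. We put $1/0=0$, and $\ln r=0$ for $r\le0$.

A term is *division-free* if it uses none of the last three operations. It is *conjunctive* if it has the form $\sum_{\bar z}\prod_i v_i(\bar z_i)$. It is a *rewriting* of $q$ if, for every multiset database and every tuple, its value is the multiplicity of that tuple in the answer to $q$.

This is first-order logic with summation [GG98, GSSV24], extended with $\exp$, $\ln$ and arbitrary built-in functions. The functions $\pi$ supply real constants, equality, order and numerical values of attributes. The sign function gives `DISTINCT`, `EXCEPT ALL`, `HAVING` and all of first-order logic. With order it also gives `MIN`, `MAX` and medians. The last three operations give `AVG`, `SQRT` and `POWER`.

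Recursion, rounding (`FLOOR`, `MOD`) and numbering the duplicates of a row are not included. In this paper "SQL" always means the language of Definition 1.

**Example 2** ([KMO22]). Consider the path query $q=ABCE$ and the views $ABC$, $BC$, $BCE$. Think of relations as matrices. If a second, primed, database has the same views, then
$$ABCE=A'B'C'E=A'BCE=A'B'C'E'.$$
So $q$ is determined. Under set semantics it has the rewriting $\exists z\,\big(ABC(x,z)\wedge\forall u\,(BC(u,z)\to BCE(u,y))\big)$. We will see that under bag semantics it has no SQL rewriting.

**Example 3.** Division can help. Let $v_1(x)=\exists y,z\ R(x,y),S(x,z)$ and $v_2(x)=\exists z\ S(x,z)$. The query $\exists y,y',z\ R(x,y),R(x,y'),S(x,z)$ has the rewriting $v_1(x)^2/v_2(x)$. By Theorem 1 below, it has no division-free one.

### 1.2 Our contribution (and what is left open)

The results are stated in terms of two combinatorial notions.

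**Definition 4.** Link two atoms of a CQ if they share an existential variable. The connected components are the *blocks*, or existential components, of the query. A block is itself a CQ, in which each variable stays free or existential as before.

CQs $p_1,\dots,p_k$ (repetitions allowed) *tile* a CQ $u$ if there are maps $h_i:vars(p_i)\to vars(u)$ such that:

- the multiset of atoms of $u$ is the multiset union of the $h_i(p_i)$;
- if $y$ is existential in $p_i$, then $h_i(y)$ is existential in $u$, and $h_j(y')=h_i(y)$ holds only for $j=i$ and $y'=y$. We call such a variable $h_i(y)$ *private*.

The first theorem places no restriction on the queries.

**Theorem 1.** *For a finite set $V$ of CQs and a CQ $q$, the following are equivalent:*

1. *$q$ has a division-free SQL rewriting over $V$;*
2. *$q$ has a conjunctive rewriting over $V$;*
3. *$q$ is tiled by views from $V$.*

*Deciding these conditions is NP-complete.*

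By contrast, one cannot decide whether a *given* division-free term is a rewriting. Such terms express bag containment, which is undecidable for unions of CQs [IR95] and, by recent work, for CQs [DSB26].

Our main result says that all the remaining power of SQL can at most take a view apart into its blocks.

**Theorem 2.** *Let $V$ be a finite set of CQs, and let the CQ $q$ have an SQL rewriting over $V$. Then $q$ is tiled by blocks of views, in such a way that each map $h_i$ extends to a homomorphism from the corresponding view to $q$. Consequently, $q$ has a conjunctive rewriting over $V$ under set semantics.*

Path queries have one block. So does every connected view whose join variables are all projected out, such as a summary table that joins a fact table with its dimensions and counts by descriptive attributes.

**Theorem 3.** *Let $V$ be a finite set of CQs and $q$ an arbitrary CQ.*

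*(a) If every view has one block, then $q$ has an SQL rewriting if and only if it has a conjunctive one.*

*(b) For instances in which every view has one block or is boolean, SQL rewritability is NP-complete.*

Part (b) covers both classes of views for which [KMO22] decides determinacy. Lemma 14 gives the exact criterion. By part (a), a path query has an SQL rewriting over path views if and only if it is a concatenation of views. This settles Example 2. So set and bag determinacy agree on paths [KMO22], but rewritability does not.

It is conjectured in [KMO22] that, for CQs, bag determinacy implies set determinacy. Theorem 2 proves this whenever the determinacy is witnessed by an SQL rewriting. Some such assumption is needed.

**Example 5.** Let $q=A(x,y)$, and let the only view be $\exists z,w\ A(x,z),A(w,z),A(w,y)$. Its answer is the matrix $AA^TA$.

Suppose $AA^TA=BB^TB$ for real matrices $A,B$. Then $(A^TA)^3=(B^TB)^3$, so $A^TA=B^TB=:G$. Both $A$ and $B$ vanish on $\ker G$, and $AG=BG$. Hence $A=B$, and $q$ is determined under bag semantics, whether or not the databases are sets.

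Under set semantics, the relations $\{ac,ad,bc\}$ and $\{ac,ad,bc,bd\}$ have the same view.

**Scope and future work.** For non-boolean views with several blocks, we do not decide rewritability in full SQL. The condition in Theorem 2 is then necessary but not sufficient: the first example of [KMO22] satisfies it and is not even bag-determined.

We also use the fact that databases are multisets. Set-valued tables are covered when each has an extra row-identifier column that is never joined or returned. For arbitrary set-valued databases there is a barrier. Division-free terms with order express uniform $\mathsf{TC}^0$, and $A$ can be recovered from $AA^TA$ in polynomial time. So the implication $1\Rightarrow2$ of Theorem 1 would, in that setting, separate uniform $\mathsf{TC}^0$ from $\mathsf P$.

### 1.3 The tools. And related work

Conjunctive rewritings of counting queries are understood through the isomorphism criterion of Chaudhuri and Vardi [CV93]; see [CNS99, CNS06]. The equivalence of conditions 2 and 3 in Theorem 1 belongs to this line of work, which considers candidate rewritings of a prescribed shape. Grumbach and Tininini [GT03] obtain complete rewriting results for aggregate views over a single relation. Green, Ives and Tannen [GIT11] treat rewriting with difference over integer-annotated relations, where queries are polynomials. We know of no earlier result that excludes all rewritings with comparisons and division.

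Inexpressibility in SQL is usually proved by locality [HLNW01, Lib03], which fails in the presence of order. We use algebraic circuits instead. On an open set of weighted databases, a rewriting is a constant-depth circuit whose inputs are the entries of the views.

One would like to remove divisions by Taylor expansion, as Strassen did [Str73]. This does not work at an arbitrary point, because the entries of the views are algebraically dependent. In Example 2 the formula $(ABC)(BC)^{-1}(BCE)$ is analytic almost everywhere, although no tiling exists.

Our idea is to expand at a database of very low rank. There are two steps.

- The circuit can be continued analytically to such a database. This rests on the lower bound of Limaye, Srinivasan and Tavenas [LST21], and on the discovery by Andrews and Forbes [AF22] that low-rank matrices form a hitting set for small constant-depth circuits. Section 7 adapts their argument to holomorphic gates.
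- Any small database can be added to a generic low-rank one, on the same domain and with complex weights, so that every block evaluates as on a disjoint union. This turns the Taylor expansion into a tiling.

We also use the linear independence of homomorphism counts, an idea that goes back to Lovász; see [Lov12].

## 2 Preliminaries

### 2.1 Database theory notions

Relation symbols have positive arity. A *database* $D$ gives each fact a multiplicity in $\mathbb N$, and only finitely many multiplicities are nonzero.

A *CQ* $u(\bar x)$ is a nonempty finite multiset of atoms without constants. Its free variables $\bar x$ are distinct and occur in atoms. The other variables are existential. The query is *boolean* if $\bar x$ is empty. We write $|u|$ for the number of atoms, and put
$$u(D)[\bar a]=\sum_{f:\ f(\bar x)=\bar a}\ \prod_{\alpha\in u}D(f(\alpha)).$$
We call this number an *entry* of $u$. The formula also makes sense for complex multiplicities, and it is a homogeneous polynomial of degree $|u|$ in them.

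A *homomorphism* $u\to q$ maps variables to variables and atoms to atoms. It need not respect free variables. An *isomorphism* of CQs must fix the free variables and preserve the multiset of atoms.

An entry of $u$ is the product of the corresponding entries $p(D)[\bar a_p]$ of its blocks $p$. If $p_1(\bar x_1),\dots,p_k(\bar x_k)$ tile $u$, then distributivity gives
$$u=\sum_{\bar z}\prod_i p_i(h_i(\bar x_i)),\tag{1}$$
where $\bar z$ lists the existential variables of $u$ that are not private.

### 2.2 Tools from algebraic complexity

An *algebraic circuit* has gates computing affine combinations over $\mathbb C$ and products, both of unbounded fan-in. Its size counts inputs, gates and wires. Limits of polynomials are taken coefficientwise. By $\mathrm{IMM}_{w,d}$ we denote the $(1,1)$ entry of the product of $d$ matrices of format $w\times w$, filled with distinct variables.

**Fact 6** ([LST21]; for limits, [AF22, Section 6.1]). *For all $\Delta$ and $c$ there is $d\ge2$ such that, for all large $w$, the polynomial $\mathrm{IMM}_{w,d}$ is not a limit of polynomials with algebraic circuits of depth at most $\Delta$ and size at most $w^c$.*

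**Fact 7** ([AF22, Proposition 3.5]; see also [And22, Proposition 2.10 and Lemma 2.12]). *Let $f\neq0$ be a polynomial in the entries of a rectangular matrix $Y$, vanishing on all complex matrices of rank at most $\rho$. Then some product of leading principal minors of $Y$, at least one of them of order greater than $\rho$, is a limit of polynomials $\beta\, f(L(Y))$, with $\beta\in\mathbb C$ and $L$ linear.*

An *analytic circuit at a point* has affine gates, binary products and unary gates. A unary gate applies any function holomorphic near the value that its argument takes at the point. Such a circuit computes a germ of a holomorphic function. It is also an analytic circuit at every nearby point.

### 2.3 Basic mathematical tools

**Fact 8.** *A set $S\subseteq\mathbb R^M$ that is definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$ and contains all positive integer points has nonempty interior.*

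*Proof.* This structure is o-minimal [Wil96]. The set of points of $\mathbb R^{M-1}$ over which the fibre of $S$ is infinite is definable and contains all positive integer points. By induction it has dimension $M-1$. So $\dim S=M$ by the fibre dimension formula [vdD98, Chapter 4]. ∎

We also use two standard facts.

**Fact 9.** *(a) Let $g\not\equiv0$ be holomorphic on a connected complex manifold. Then all germs of $g$ are nonzero, and the set $\{g\ne0\}$ is connected.*

*(b) If a polynomial map $\mathbb C^s\to\mathbb C^s$ has a nonzero Jacobian determinant at some point, then its image contains a nonempty Zariski-open set.*

## 3 The division-free case

In this section we prove Theorem 1 and set up the notation for the rest of the paper.

**The views $V$ and the query $q(x_1,\dots,x_\ell)$ stay fixed.** Let $K$ bound the total number of argument positions in $q$ and in each view, and put $m=K^2+K$.

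### 3.1 Databases shaped like $q$

We work on the domain $vars(q)\times[n]$. An element $(y,i)$ has *colour* $y$ and *index* $i$.

Let $\mathcal X_n$ be the vector space of families $X=(X_\alpha)$, with one array $X_\alpha:[n]^k\to\mathbb C$ for each distinct atom $\alpha=R(y_1,\dots,y_k)$ of $q$. We read $X$ as the database in which the fact $R((y_1,i_1),\dots,(y_k,i_k))$ has multiplicity $X_\alpha[i_1,\dots,i_k]$. All other facts have multiplicity $0$.

We can also read $X$ as a database on $[n]$, with one relation symbol $R_\alpha$ for each $\alpha$. For a homomorphism $h:u\to q$, let $u^h$ be the CQ over these symbols obtained by replacing each atom $\alpha=R(\bar z)$ of $u$ with $R_{h(\alpha)}(\bar z)$. If $\bar b$ has colours $\bar y$ and indices $\bar\imath$, then sorting assignments by their colours gives, for a CQ $u(\bar x)$,
$$u(X)[\bar b]=\sum_{h:u\to q,\ h(\bar x)=\bar y}u^h(X)[\bar\imath].\tag{2}$$

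An entry of a view is *live* if this sum is nonempty. Live entries are positive when all coordinates of $X$ are positive, and the other entries vanish identically. We write $V(X)$ for the vector of live entries.

An *answer tuple* is a tuple with colours $x_1,\dots,x_\ell$. Throughout, $N$ is an element of $\mathcal X_m$ whose coordinates are treated as indeterminates, and $\bar c$ is the answer tuple with indices $1,\dots,\ell$.

### 3.2 Seeing a term as a circuit

**Lemma 10.** *Let $t$ be an SQL rewriting of $q$. For each $n$ there are an open ball $\Omega$ of positive real points of $\mathcal X_n$ and a circuit $C_n$ with inputs $V(X)$ such that:*

- *$C_n$ has depth $O(1)$ and size $n^{O(1)}$, with constants depending only on $t$, $V$ and $q$;*
- *its gates are constants, sums, binary products, inverses, $\exp$ and $\ln$, and the last three do not occur if $t$ is division-free;*
- *on $\Omega$, arguments of inverses are nonzero, arguments of $\ln$ are positive, and the outputs are the numbers $q(X)[\bar a]$ for all answer tuples $\bar a$.*

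*Proof.* For positive $X$, the sums in $t$ range over a set that does not depend on $X$. Unfold $t$ at every answer tuple. This gives a circuit of the required depth and size, which may still have sign gates.

The set of positive real $X$ at which all outputs are correct is definable as in Fact 8. It contains all positive integer points, so it contains an open ball.

Now go through the gates from the bottom up, keeping all processed gates real analytic on the ball. The argument of the next unary gate either vanishes on the whole ball or has a constant nonzero sign on a smaller ball. In the second case pass to that smaller ball. A sign gate, an inverse of zero, or a logarithm of a nonpositive argument is then constant, and we replace it by its value. ∎

### 3.3 Reading a tiling off an identity

In the next lemma all queries are over the symbols $R_\alpha$.

**Lemma 11.** *Let $u(\bar x)$ have at most $K$ atoms and at most $K$ free variables, and let $\bar\imath$ be a tuple of $|\bar x|$ distinct elements of $[m]$. There is a linear functional $\partial_u$ on power series in $N$, depending only on their homogeneous part of degree $|u|$, such that:*

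1. *for every CQ $u'(\bar x)$, the value $\partial_u(u'(N)[\bar\imath])$ is $1$ if $u'\cong u$ and $0$ otherwise;*
2. *$\partial_u\big(\prod_{j=1}^k p_j(N)[\bar b_j]\big)=0$ unless $p_1,\dots,p_k$ tile $u$.*

*Proof.* Consider all CQs $u'(\bar x)$ with $|u|$ atoms, up to isomorphism. In this proof we allow variables of $\bar x$ that occur in no atom.

We claim that the polynomials $u'(N)[\bar\imath]$ are linearly independent. In a nontrivial linear combination, pick a query $u'$ with a nonzero coefficient and with as many existential variables as possible. It has at most $K^2$ of them. Send them injectively to elements of $[m]$ outside $\bar\imath$, and take the resulting monomial.

If a query $u''$ of the combination produces the same monomial, then its existential variables must cover those elements. By maximality they do so bijectively, and hence $u''\cong u'$. So the monomial does not cancel, and the claim follows.

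Choose a functional $\partial^0$ on the forms of degree $|u|$ that is $1$ on $u(N)[\bar\imath]$ and $0$ on the other polynomials above. Define $\partial_u$ as follows: take the part of degree $|u|$, average it over all permutations of $[m]$ that fix $\bar\imath$ pointwise, and apply $\partial^0$. Property 1 is immediate.

For property 2, let $\bar e$ list the distinct elements of the tuples $\bar b_j$ that are outside $\bar\imath$. The product equals $G(N)[\bar\imath,\bar e]$, where $G(\bar x,\bar z)$ is a conjunction of copies of the $p_j$ with their existential variables renamed apart. Its average is a constant multiple of
$$\sum_{\bar e'}G(N)[\bar\imath,\bar e']\ \prod_{a<b}(1-[e'_a=e'_b])\prod_{a,b}(1-[e'_a=i_b]),$$
where a bracketed equality is $1$ if true and $0$ otherwise.

Multiply out. Each nonzero summand is $\pm u'(N)[\bar\imath]$, where $u'$ arises from $G$ by identifying variables of $\bar z$ with one another or with variables of $\bar x$, and quantifying the remaining variables of $\bar z$. Every such $u'$ is tiled by $p_1,\dots,p_k$. Now use property 1. ∎

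**Corollary 12.** *Suppose that $q(N)[\bar c]$ is the part of degree $|q|$ of a power series in finitely many entries $p(N)[\bar b]$ of CQs over the original schema. Then $q$ has a tiling $(p_i,h_i)$ such that, for each $i$, one of these entries is $p_i(N)[\bar b]$ and $h_i$ sends the free variables of $p_i$ to the colours of $\bar b$.*

*Proof.* Expand all entries by (2), and apply $\partial_u$ for $u=q^{\mathrm{id}}$ and $\bar\imath=(1,\dots,\ell)$. On $q(N)[\bar c]$ it gives a positive integer. So it is nonzero on some product of entries of queries $p_i^{h_i}$, and these queries tile $q^{\mathrm{id}}$.

In $q^{\mathrm{id}}$, the symbol $R_\alpha$ occurs only with the arguments of $\alpha$. The maps of this tiling are therefore the $h_i$ themselves. Forgetting the subscripts of the relation symbols gives the required tiling of $q$. ∎

**Proof of Theorem 1.** Formula (1) gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. For $1\Rightarrow3$, use Lemma 10 with $n=m$. It shows that $q(N)[\bar c]$ is a polynomial in $V(N)$ on a real ball, and hence identically. Corollary 12 gives a tiling by views. NP-completeness is proved in Appendix A. ∎

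## 4 The general case. Our main results

Call $Z\in\mathcal X_n$ *regular* if, for each answer tuple $\bar a$, there is a function $\Psi$ holomorphic near $V(Z)$ such that
$$q(X)[\bar a]=\Psi(V(X))\quad\text{for all }X\text{ near }Z.$$
The regular points form an open set. A map $\iota:[n]\to[m]$ acts on tuples by changing indices and keeping colours.

**Lemma 13 (Main Lemma).** *Suppose $q$ has an SQL rewriting over $V$. Then there are $n$, a point $Z\in\mathcal X_n$, a map $\iota:[n]\to[m]$, an answer tuple $\bar a$ with $\iota\bar a=\bar c$, and a linear map $N\mapsto\widehat N$ from $\mathcal X_m$ to $\mathcal X_n$, such that:*

*(A) $Z$ is regular and $q(Z)[\bar a]\ne0$.*

*(B) For each block $p$ of $q$ or of a view, and each tuple $\bar b$,*
$$p(Z+\widehat N)[\bar b]=p(Z)[\bar b]+\gamma_{p,\bar b}\;p(N)[\iota\bar b].$$
*The number $\gamma_{p,\bar b}$ does not depend on $N$. It is $1$ if $p$ is boolean, and it is nonzero if all elements of $\bar b$ occur in $\bar a$.*

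Sections 5–7 prove the Main Lemma. Let us first derive the theorems from it. By (A), for small $N$,
$$q(Z+\widehat N)[\bar a]=\Psi\big(V(Z+\widehat N)\big).\tag{3}$$

**Proof of Theorem 2.** Factor $q$ and the views into blocks, and apply (B). The part of degree $|q|$ of the left side of (3) is a nonzero multiple of $q(N)[\bar c]$. The right side is a power series in the entries $p(N)[\iota\bar b_p]$, where $p$ is a block of a view $v$ and the entry of $v$ at $\bar b$ is live. Corollary 12 gives a tiling $(p_i,h_i)$ by such blocks.

Let $v_i$ be the view of $p_i$. By liveness, some homomorphism $v_i\to q$ agrees with $h_i$ on the free variables of $p_i$. The existential variables of $p_i$ occur in no other block of $v_i$, so we can redefine the homomorphism on them to be $h_i$. This gives the required extension $H_i$.

Now consider the conjunction of the view atoms $v_i(H_i(\bar x_{v_i}))$, where $\bar x_{v_i}$ are the free variables of $v_i$. Quantify all its variables except $x_1,\dots,x_\ell$, and read it under set semantics.

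Every match of $q$ satisfies this query, since the $H_i$ are homomorphisms. Conversely, a satisfying assignment gives values to all non-private variables of $q$ and makes every tile true. Choosing values of the private variables afresh, tile by tile, gives a match of $q$. ∎

**Proof of Theorem 3(a).** The blocks of the views are the views themselves. Apply Theorem 2 and formula (1). ∎

For part (b), assume that every view has one block or is boolean. Let $V_1$ be the set of non-boolean views. Let $V_0$ be the set of boolean views that have a homomorphism to $q$. Call a block *known* if it is tiled by views from $V_1$.

Let $W$ be the set of boolean blocks of $q$ and of members of $V_0$ that are not known, up to isomorphism. For $u\in V_0\cup\{q\}$, let $\vec u\in\mathbb N^W$ count the occurrences of these blocks in $u$. The criterion below extends the span criterion of [KMO22], and the rewriting in its proof follows theirs.

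**Lemma 14.** *Under this assumption, $q$ has an SQL rewriting if and only if all non-boolean blocks of $q$ are known and $\vec q\in\operatorname{span}_{\mathbb Q}\{\vec v: v\in V_0\}$.*

*Proof.* ($\Leftarrow$) Let $u_*$ be the product of the known blocks of $u$. By (1), it is an SQL term. If $\vec q=\sum_v\beta_v\vec v$, take
$$q_*\cdot\prod_{v\in V_0}\operatorname{sgn}(v)\cdot\exp\Big(\sum_{v\in V_0}\beta_v\ln(v/v_*)\Big).$$
If $v(D)=0$ for some $v\in V_0$, then $q$ has no match, because $v$ maps to $q$. The term is then $0$ as well. Otherwise all blocks of members of $V_0$ have positive values, and the exponential equals the product of the blocks of $q$ that are not known.

($\Rightarrow$) Take the tiling from Theorem 2. Each tile lies inside one block of $q$. A boolean tile has only private variables, so it is a whole boolean block. Thus the non-boolean blocks of $q$ are known.

Expand (3) using (B), and use (1) to eliminate the entries of known blocks. Both sides become power series in the entries of views from $V_1$ and in the polynomials $w(N)$, for $w\in W$.

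Fix $w\in W$ and a homomorphism $h:w\to q$, and apply $\partial_{w^h}$. A monomial in the quantities above can survive only if its factors tile $w$. Since $w$ is not known, one factor must belong to $W$, and that factor exhausts $w$. So only the monomial $w(N)$ can survive. It does survive, by (2) and Lemma 11.

Hence $w(N)$ has the same coefficient on both sides. After multiplication by $w(Z)$, this equality reads
$$q(Z)[\bar a]\cdot\vec q(w)=\sum_{v\in V_0}\frac{\partial\Psi}{\partial v}(V(Z))\cdot v(Z)\cdot\vec v(w).$$
The scalars multiplying $\vec q(w)$ and $\vec v(w)$ do not depend on $w$, and $q(Z)[\bar a]\ne0$. So $\vec q$ is in the complex span of the vectors $\vec v$. All these vectors are integral, so it is also in their rational span. ∎

This criterion is decidable. Appendix A shows that it is NP-complete, which gives Theorem 3(b).

## 5 Proof of Lemma 13. Part 1

**Definition 15.** A point $X\in\mathcal X_n$ has *rank at most $r$* if there are vectors $T_1,\dots,T_n\in\mathbb C^r$ and multilinear forms $F_\alpha$ such that
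$$X_\alpha[i_1,\dots,i_k]=F_\alpha(T_{i_1},\dots,T_{i_k})\quad\text{for all }\alpha,i_1,\dots,i_k.$$

Rank is subadditive, as one sees by concatenating the vectors. The Main Lemma follows from two statements.

**Lemma 16.** *Suppose $q$ has an SQL rewriting over $V$, and let $\varepsilon>0$. For all large $n$, there is a regular point of $\mathcal X_n$ of rank at most $n^\varepsilon$.*

**Lemma 17.** *Let $\mu=\binom{r+K}{K}$, and let every fibre of $\iota:[n]\to[m]$ have at least $2K\mu$ elements. For all $(T_1,\dots,T_n)\in(\mathbb C^r)^n$ outside a proper algebraic subset, there are $\lambda_1,\dots,\lambda_n\in\mathbb C$ such that*
$$\sum_{i:\ \iota(i)=j}\lambda_i^k\,f(T_i)=f(0)\tag{4}$$
*for all $j\in[m]$, all $1\le k\le K$ and all polynomials $f$ of degree at most $K$.*

Informally, each fibre of $\iota$ imitates one new element whose vector is $0$. In a database as in Definition 15, such an element occurs in no fact. We prove Lemma 17 now and Lemma 16 in Section 6.

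*Proof of Lemma 17.* For $\tau\in\mathbb C^r$, let $e(\tau)\in\mathbb C^\mu$ list the values of all monomials of degree at most $K$. For a set $I$ of $K\mu$ indices, define $\Lambda_I:\mathbb C^I\to\mathbb C^{K\mu}$ by
$$\Lambda_I(\lambda)=\Big(\sum_{i\in I}\lambda_i^k\,e(T_i)\Big)_{k=1,\dots,K}.$$
Its Jacobian has the columns $(k\lambda_i^{k-1})_{k}\otimes e(T_i)$.

The Jacobian determinant is a nonzero polynomial in $(\lambda,T)$. To see this, choose $\tau_1,\dots,\tau_\mu$ for which the vectors $e(\tau_b)$ form a basis. Identify $I$ with $[K]\times[\mu]$, and put $\lambda_{(a,b)}=a$ and $T_{(a,b)}=\tau_b$. The Jacobian becomes the Kronecker product of a rescaled Vandermonde matrix and the matrix of this basis, and both are invertible.

Choose two disjoint sets $I,I'$ of size $K\mu$ in each fibre. For $T$ outside a proper algebraic subset, Fact 9(b) applies to all the resulting maps.

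Let $\xi=(e(0),\dots,e(0))$. The sets $\operatorname{im}\Lambda_I$ and $\xi-\operatorname{im}\Lambda_{I'}$ both contain nonempty Zariski-open sets, so they meet. This gives weights on $I\cup I'$ with $\Lambda_I+\Lambda_{I'}=\xi$. Give weight $0$ to the rest of the fibre. Then (4) holds for monomials, and hence for all $f$. ∎

**Proof of Lemma 13.** Put $r=\lfloor n^{1/(2K)}\rfloor$. Then $\mu\le(r+1)^K=O(\sqrt n)$. So, for large $n$, there is a map $\iota$ as in Lemma 17, and Lemma 16 gives a regular $Z$ of rank at most $r$. Write $Z$ as in Definition 15.

For each answer tuple $\bar a$, the number $q(Z)[\bar a]$ is a nonzero polynomial in the coordinates of the $T_i$ and the coefficients of the $F_\alpha$. Indeed, it is positive when all of these equal $1$. Regularity is an open condition. So, after a small perturbation of the $T_i$ and $F_\alpha$, we may assume that all these numbers are nonzero and that Lemma 17 applies.

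Take the weights $\lambda_i$ from that lemma and define
$$\widehat N_\alpha[i_1,\dots,i_k]=\lambda_{i_1}\cdots\lambda_{i_k}\,N_\alpha[\iota(i_1),\dots,\iota(i_k)].$$
By (4) with $f=1$, each fibre contains an index of nonzero weight. Use such indices to form an answer tuple $\bar a$ with $\iota\bar a=\bar c$. Then (A) holds.

We turn to (B). Let $\gamma_{p,\bar b}$ be the product of the numbers $\lambda_i^k$, one for each free variable of $p$, where $i$ is its index in $\bar b$ and $k$ is the number of its occurrences in $p$. This number has the properties claimed in (B).

By (2), it suffices to prove the identity for each $p^h$. Multiply out $p^h(Z+\widehat N)$. There is one summand for each way of choosing, for every atom, whether it is evaluated in $Z$ or in $\widehat N$. There are three cases.

*All atoms use $Z$.* The summand is the entry of $p^h(Z)$.

*All atoms use $\widehat N$.* Fix the fibre in which each existential variable lies. A variable with $k$ occurrences contributes the sum of $\lambda_i^k$ over its fibre, which is $1$ by (4). The free variables contribute $\gamma_{p,\bar b}$. Summing over the choices of fibres gives $\gamma_{p,\bar b}$ times the entry of $p^h(N)$.

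*Both kinds of atoms occur.* Since $p$ is a block, some existential variable $y$ occurs in atoms of both kinds. Fix the values of all other variables and the fibre of $y$. As a function of the value $i$ of $y$, the product of the atoms is $\lambda_i^kf(T_i)$. Here $1\le k\le K$, and $f$ is homogeneous of degree between $1$ and $K$. By (4), the sum over the fibre is $f(0)=0$. So the summand vanishes.

This proves (B). ∎

## 6 Proof of Lemma 16

We will move from the ball $\Omega$ to a point of low rank, one level of the circuit at a time. The next lemma, proved in Section 7, lets us avoid the zeros of the denominators.

**Lemma 18.** *Fix $\Delta$, $c$ and $\eta>0$. For all large $n$ there is a polynomial map $\Gamma:\mathbb C^s\to\mathcal X_n$, for some $s$, such that:*

- *$\Gamma(0)=0$, and every value of $\Gamma$ has rank at most $K\lceil n^\eta\rceil$;*
- *$g\circ\Gamma$ is a nonzero germ whenever $g$ is a nonzero germ at $0\in\mathcal X_n$ computed by an analytic circuit of depth at most $\Delta$ and size at most $n^c$.*

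Take $C_n$ and $\Omega$ from Lemma 10. The *level* of a gate is the length of a longest path leading to it. Entries of views and constants have level $0$. The top level $J$ is bounded independently of $n$.

**Step 1. Analytic continuation.** A *$j$-run* consists of a point $X\in\mathcal X_n$ and complex values for all gates of level at most $j$, consistent with $V(X)$ and with the operations. An inverse gate must have a nonzero argument. A logarithm gate may take any value whose exponential is its argument.

Near a given run, the values of the logarithm gates select branches of $\ln$. The value of each gate is then a holomorphic function of $V(X)$, and hence of $X$. So the $j$-runs form a complex manifold with local coordinates $X$. Let $\mathcal M_j$ be the connected component that contains the real runs over $\Omega$. In particular, $\mathcal M_0=\mathcal X_n$.

Call the arguments of the inverse and logarithm gates of level $j+1$ *critical*. They are holomorphic on $\mathcal M_j$ and nonzero at the real runs over $\Omega$. By Fact 9(a), the set $\mathcal U_j\subseteq\mathcal M_j$ on which none of them vanishes is connected.

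The $(j+1)$-runs above $\mathcal U_j$ differ only in the choices of logarithms. They therefore form a covering space of $\mathcal U_j$, and $\mathcal M_{j+1}$ is one of its components. A component of a covering of a connected manifold maps onto the base. So **every run in $\mathcal U_j$ extends to a run in $\mathcal M_{j+1}$**.

**Step 2. Keeping the rank low.** Near any run, each gate is computed from $X$ by an analytic circuit of depth $O(1)$ and size $n^{O(1)}$. This is because an entry of a view is a sum of $n^{O(1)}$ products of at most $K$ coordinates. Take $\Gamma$ from Lemma 18 for these bounds and for $\eta=\varepsilon/2$.

We show by induction that $\mathcal M_j$ contains a run over a point $Z_j$ of rank at most $jK\lceil n^\eta\rceil$. Start with $Z_0=0$.

Given such a run, let $g_1,\dots,g_k$ be the germs of the critical arguments at it. They are nonzero by Fact 9(a). Apply Lemma 18 to $X\mapsto g_i(Z_j+X)$. Each germ $\theta\mapsto g_i(Z_j+\Gamma(\theta))$ is nonzero, and hence so is their product.

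Choose a small $\theta$ at which the product does not vanish, and put $Z_{j+1}=Z_j+\Gamma(\theta)$. The nearby run over $Z_{j+1}$ lies in $\mathcal U_j$, so it extends to a run in $\mathcal M_{j+1}$. The rank bound follows from subadditivity.

**Step 3. Conclusion.** For each answer tuple $\bar a$, the corresponding output minus $q(X)[\bar a]$ is holomorphic on $\mathcal M_J$. It vanishes at the real runs over the ball $\Omega$, and hence on all of $\mathcal M_J$. Near our run over $Z_J$, the output is a holomorphic function of $V(X)$. So $Z_J$ is regular. Its rank is at most $JK\lceil n^{\varepsilon/2}\rceil$, which is at most $n^\varepsilon$ for large $n$. ∎

## 7 Proof of Lemma 18

### 7.1 Matrices

For algebraic circuits, the following lemma is due to Andrews and Forbes [AF22]. We add a truncation step to their argument.

**Lemma 19.** *Fix $\Delta$ and $c$, and let $\rho$ be large enough. Let $Y$ be an $a\times b$ matrix of variables, and let $Y'$ be a list of further variables. Suppose a nonzero germ $g(Y,Y')$ at $0$ has an analytic circuit of depth at most $\Delta$ and size at most $\rho^c$. Then $g(PQ,Y')$ is a nonzero germ at $0$, where $P$ and $Q$ are matrices of variables of formats $a\times\rho$ and $\rho\times b$.*

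*Proof.* Suppose not. Substitute small constants for $Y'$ so that $g$ stays nonzero. We may thus assume that there is no $Y'$.

Let $f$ be the lowest nonzero homogeneous part of $g$, and let $\nu$ be its degree. Since $g(PQ)=0$, also $f(PQ)=0$. So $f$ vanishes on all matrices of rank at most $\rho$, which forces $a,b>\rho$. Let $\Pi$ be the product of minors that Fact 7 provides for $f$.

Take $d$ from Fact 6 for depth $3\Delta+5$ and exponent $c+3$, and put $w=\lfloor\rho/d\rfloor$. The polynomial $\mathrm{IMM}_{w,d}(y)$ is the sum of the weights of the source-to-sink paths in a layered graph with $k=w(d-1)+2\le\rho+1$ vertices. Number the vertices in topological order, and let $A(y)$ be the weighted adjacency matrix.

Let $B(y)$ be the $a\times b$ matrix with $I-A(y)+e_ke_1^T$ in its top left corner, ones on the rest of the diagonal, and zeros elsewhere. Its leading principal minors of order less than $k$ equal $1$. The others equal
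$$1+e_1^T(I-A(y))^{-1}e_k=1+\mathrm{IMM}_{w,d}(y).$$
So $\Pi(B(y))=(1+\mathrm{IMM}_{w,d}(y))^\kappa$ for some $\kappa\ge1$. Its part of degree $d$ is $\kappa\cdot\mathrm{IMM}_{w,d}$.

For each linear map $L$ we have, uniformly for $y$ near $0$,
$$f(L(B(y)))=\lim_{\delta\to0}\delta^{-\nu}g\big(\delta L(B(y))\big).$$
For small $\delta\neq0$, the function on the right has an analytic circuit at $y=0$ of depth at most $\Delta+2$ and size $O(\rho^{c+2})$. The two added layers are affine. Hence $\mathrm{IMM}_{w,d}$ is a limit of degree-$d$ parts of functions with such circuits.

In such a circuit, replace each unary gate $\varphi(h)$ by the Taylor polynomial of $\varphi$ of degree $d$ at $h(0)$, evaluated at $h$. No term of degree at most $d$ in $y$ changes. We get an algebraic circuit of depth at most $3\Delta+2$, computing a polynomial of degree at most $d^\Delta$.

By interpolation, the degree-$d$ part of this polynomial is a linear combination of $d^\Delta+1$ copies of it, with rescaled inputs. So that part has an algebraic circuit of depth at most $3\Delta+5$ and size $O_{d,\Delta}(\rho^{c+2})$. For large $\rho$, this size is at most $w^{c+3}$, contrary to Fact 6. ∎

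### 7.2 Relations of any arity

Put $\rho=\lceil n^\eta\rceil$, so that $n^{O(1)}=\rho^{O(1)}$. Treat the argument positions of the distinct atoms of $q$ one at a time.

For position $j$ of $\alpha$, arrange the current array of variables for $\alpha$ as a matrix whose rows are indexed by the $j$-th coordinate. Substitute $P_{\alpha,j}Q$ for this matrix, where $P_{\alpha,j}$ has format $n\times\rho$. Then regard $Q$ as the new array for $\alpha$. Its $j$-th coordinate now ranges over $[\rho]$.

There are at most $K$ substitutions. Each adds $2$ to the depth and $n^{O(1)}$ to the size. So Lemma 19 applies every time, and the germ stays nonzero.

The composition of the substitutions is the polynomial map
$$\Gamma(\theta)_\alpha=(P_{\alpha,1}\otimes\cdots\otimes P_{\alpha,k})\,Q_\alpha,\qquad Q_\alpha\in(\mathbb C^\rho)^{\otimes k},$$
where $\theta$ lists the entries of all the $P_{\alpha,j}$ and $Q_\alpha$. It does not depend on $g$, and $\Gamma(0)=0$. Let $T_i$ be the concatenation of the $i$-th rows of all the $P_{\alpha,j}$. These vectors show that $\Gamma(\theta)$ has rank at most $K\rho$.

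Lemma 18 is proved, and with it Lemmas 16 and 13. ∎

## Appendix A. The complexity claims in Theorems 1 and 3

**Membership in NP.** A tiling of $q$ has at most $|q|$ tiles, so it can be guessed and checked in polynomial time. This covers Theorem 1.

For the criterion of Lemma 14, guess:

- tilings by $V_1$ of all non-boolean blocks of $q$;
- some boolean views, with homomorphisms to $q$;
- tilings by $V_1$ of some boolean blocks of $q$ and of these views;
- some isomorphisms among the remaining boolean blocks.

Form the vectors according to these guesses, and test the span condition by Gaussian elimination.

If the criterion holds, a complete guess passes the test. Conversely, the true vectors arise from the guessed ones by a single linear map, which merges isomorphic blocks and deletes known ones. So any guess that passes the test proves the criterion.

**Hardness.** We reduce from Exact Cover. Assume that all sets are nonempty and that every element lies in some set. Take a variable $y_S$ for each set $S$. For each element $e$, take an atom with its own relation symbol $R_e$, whose arguments are the variables $y_S$ with $e\in S$. Let $q$ be the boolean query consisting of these atoms.

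Let $v_S$ consist of the atoms for the elements of $S$, with $y_S$ existential and all other variables free. Each $v_S$ has one block.

Every relation symbol occurs once in $q$, so a tiling by these views yields an exact cover. Conversely, an exact cover yields a tiling by identity maps, because $y_S$ occurs only in the atoms of $v_S$. By the equivalences in Theorems 1 and 3(a), both rewritability problems are NP-hard. ∎
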